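# Multi Class Learning with Individual Sparsity: Statistical Query and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi class linear model is individually sparse if each class uses few features. Vatashsky and Crammer relax the feature counts to the $\ell_{1,2}$ norm, so their sample size depends on a norm bound $M$ and not on the sparsity. We ask whether an efficient learner can avoid this cost. Consider $c$ classes, polynomially many features, a constant number of features per class, and data separated with unit margin. Then $\tilde O(c)$ examples suffice given unlimited time, and $\tilde O(\min\{M^2,c^2\})$ suffice in polynomial time. We prove two nearly matching lower bounds, for each fixed $\eta\in(0,1)$ and $c\ln^4c\le M^2\le c^{2-\eta}$. Assuming that planted Label Cover is hard, every polynomial time learner needs order $M^2/\ln^2c$ examples, even with one feature per class. Unconditionally, with $O(1/\eta)$ features per class, a learner making polynomially many statistical queries needs the accuracy of that many examples.

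## 1 Introduction

Sparse models are usually learned by replacing a count of features with a convex norm. In multi class categorization the model is a matrix $\omega\in\Re^{d\times c}$, and the prediction on $x$ is $\arg\max_s\omega_s^\top x$. Vatashsky and Crammer [2013] argued that each class should have its own small set of features. They started from the penalty $\sum_s\|\omega_s\|_0^2$ and relaxed it to $\|\omega\|_{1,2}^2=\sum_s\|\omega_s\|_1^2$. For $\|\omega\|_{1,2}\le M$ they gave a generalization bound of order $M\sqrt{c\ln d/n}$. For separable data, standard margin arguments remove the factor $c$ and give a sample size of $\tilde O(M^2)$.

This can be far more than the original penalty needs. If each class uses a constant number of features, then $O(c\ln d)$ examples suffice however large $M$ is. With two classes, that rate is attained in polynomial time by trying all supports. With many classes, one can still try all supports for each pair of classes, but the resulting guarantee requires $\tilde O(c^2)$ examples.

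In this work we show, in two senses, that the better of these two efficient methods is nearly optimal. Fix $\eta\in(0,1)$ and let

$$c\ln^4c\le M^2\le c^{2-\eta}. \tag{1}$$

- If planted Label Cover is hard (Assumption 1), then no polynomial time learner succeeds with $o(M^2/\ln^2c)$ examples. Here each class uses a single feature, and $d$ is a polynomial in $c$ whose degree depends on $\eta$ (Theorem 3).
- With no assumption, polynomially many statistical queries do not suffice at the accuracy of $o(M^2/\ln^2c)$ examples. Here each class uses $O(1/\eta)$ features, and $d=O(c\ln c)$ (Theorem 7).

Both results allow the learner to output any classifier, sparse or dense, linear or not. Increasing $M$ only enlarges the problem, so both give a nearly quadratic lower bound in $c$ when $M\ge c$. The lower end of Eq. (1) excludes little. If every class occurs, a unit margin forces all columns but one to have $\ell_1$ norm at least $1/2$, so $M^2\ge(c-1)/4$.

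**Related work:** Norm based multi class bounds with a mild dependence on $c$ were given by Kakade *et al.* [2012] and Lei *et al.* [2019]. The all-pairs method is analyzed by Daniely *et al.* [2012].

Computational gaps are known for sparse PCA [Berthet and Rigollet, 2013] and improper sparse regression [Buhai *et al.*, 2024]. These require the sparsity to grow. The gap of Daniely *et al.* [2013] concerns sparse inputs and agnostic labels, while earlier noise-free gaps use classes built from cryptographic primitives [Servedio, 2000]. The statistical query bound of Diakonikolas *et al.* [2025] for multi class linear models relies on label noise. We know of no earlier lower bound of order $c^{1+\Omega(1)}$ for noise-free data, constant sparsity and polynomial $d$.

Our assumption is a version of the random versus planted problem of Chlamtáč *et al.* [2017]. We turn a learner into a test as in [Daniely *et al.*, 2013]. The passage from low degree tests to statistical queries follows an idea of Brennan *et al.* [2021].

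**Notation:** We write $[c]=\{1,\dots,c\}$, and $e_t$ is a standard basis vector. The standard normal density and distribution function are $\varphi$ and $\Phi$. The map $\mathrm{clip}$ truncates each coordinate to $[-1,1]$, and $R=4\sqrt{\ln c}$. Asymptotics are for $c\to\infty$. Hidden constants may depend on $\eta$, on the sparsity $k$ and on the exponent $K$ introduced below.

## 2 Individually Sparse Classification

**Definition 1** *A distribution on $[-1,1]^d\times[c]$ is $(k,M)$-separable if there is a matrix $\omega$ with at most $k$ non-zero entries per column and $\|\omega\|_{1,2}\le M$, such that almost surely*

$$\omega_y^\top x\ge\omega_s^\top x+1\qquad\text{for all } s\ne y .$$

*An algorithm learns $(c,d,k,M)$ if, for every such distribution, it outputs with probability at least $2/3$ a classifier with error at most $1/4$. It is efficient if both it and its classifier run in time polynomial in $c$, $d$ and the input length.*

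We first record the upper bounds. They use standard arguments, which we include for completeness.

**Proposition 1** *Fix $k$ and let $2\le c\le d$ and $M\ge1$. Then $(c,d,k,M)$ can be learned*

*(a) from $O(c\ln d)$ examples;*

*(b) efficiently from $O(c^2\ln d)$ examples;*

*(c) efficiently from $O(M^2\ln^2d)$ examples, if $M\le c$.*

**Proof:** Suppose that a family of classifiers has at most $\Pi$ error patterns on any $2n$ examples, with $n\ge32$. The probability that some member with error above $1/4$ fits $n$ random examples is at most $2\Pi2^{-n/8}$ [Blumer *et al.*, 1989]. We also use that $p$ linear forms in $q$ variables have at most $(2p+1)^q$ sign patterns.

(a) Output any consistent matrix with $k$-sparse columns. There are at most $d^{kc}$ choices of supports. For each choice, the errors are determined by the signs of $2nc$ forms in $kc$ variables. Thus $\ln\Pi=O(c\ln(nd))$.

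(b) For each pair of classes, find a $2k$-sparse vector separating their examples, by linear programming over all supports. Predict the class that wins all its comparisons, or class 1 if there is none. This rule is consistent, and $\ln\Pi=O(c^2\ln(nd))$.

(c) Convex programming finds $\omega$ with unit margin on the sample and $\|\omega\|_{1,2}\le2M$. We sparsify it by sampling, as in [Schapire *et al.*, 1998]. Set each column of $\ell_1$ norm at most $1/4$ to zero. For every other column let $A_s=\lceil\|\omega_s\|_1\rceil\le4\|\omega_s\|_1$. Replace it by the average of $A_s^2L$ independent vectors from $\{0,\pm A_se_1,\dots,\pm A_se_d\}$ with mean $\omega_s$, where $L=\lceil32\ln(20nc)\rceil$.

By Hoeffding's inequality, with probability at least $0.9$ no training score moves by more than $1/4$, so the new matrix is consistent. It is determined by a list of at most $64M^2L$ pairs, each consisting of a class and a signed feature or zero. Thus $\ln\Pi=O(M^2L\ln d)$. ■

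## 3 Analysis

In both constructions, each example is a close contest between two classes. Their scores share a random offset that is much larger than the margin, so the labels say little about any one class. The closeness of the scores does constrain pairs of classes. But with at most $c^{2-\eta}$ examples, a small set of classes has too few internal contests to identify its features.

### 3.1 Lower bound for polynomial time learners

**Definition 2** *Given $\eta\in(0,1)$ and a positive integer $K$, let $N=\lfloor c^{2-\eta}\rfloor$, $D=c^K$ and $m=c^3$. Draw a bipartite graph with $N$ vertices on each side, including each edge independently with probability $1/c$. Each edge $(s,j)$ carries a table $\pi_{s,j}:[D]\to[m]$.*

*In a random instance, all table entries are independent and uniform. A planted instance is obtained from a random one by drawing independent uniform labels $t_s\in[D]$ and $\psi_j\in[m]$, and setting $\pi_{s,j}(t_s)=\psi_j$ on every edge.*

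**Assumption 1** *For every $\eta\in(0,1)$ there is a $K$ such that no randomized polynomial time algorithm distinguishes random from planted instances with error probability $o(1)$.*

Chlamtáč *et al.* [2017] suggest that Label Cover becomes hard where local algorithms for its random version fail. Section 4 proves that, for large $K$, a broad class of such algorithms fails on these instances.

To create a margin we will raise all the features of the winning class, since we do not know which one is planted. This shift would reveal the label. The next lemma hides it among decoy features without discarding any original feature. Similar uses of rejection sampling appear in [Brennan *et al.*, 2018; Haghtalab *et al.*, 2021].

**Lemma 2** *Let $\|v\|_2\le1/5$ and $\beta=\exp(-1/(8\|v\|_2^2))$, with $\beta=0$ if $v=0$. There is an efficient randomized procedure which, given $v$, maps $D$ vectors to $4D$ vectors so that:*

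*(i) for every input, all input vectors appear in the output with probability at least $1-e^{-D/4}$;*

*(ii) if the inputs are independent $\mathcal N(v,I)$ vectors, the output is within total variation distance $D\beta$ of $4D$ independent $\mathcal N(0,I)$ vectors.*

**Proof:** Let $\Lambda(z)=\exp(v^\top z-\|v\|_2^2/2)$ be the density of $\mathcal N(v,I)$ relative to $\mathcal N(0,I)$. Draw $4D$ independent standard Gaussian vectors, and mark each draw $z$ with probability $\min\{\Lambda(z),2\}/2$. Replace the marked draws by the inputs, in order, until either list is exhausted.

Under $\mathcal N(v,I)$, the variable $\ln\Lambda$ has mean $\|v\|_2^2/2$ and variance $\|v\|_2^2$. It is Gaussian, so $\Pr[\Lambda>2]\le\beta$. Hence the measure $\mu=\min\{\Lambda,2\}\,\mathcal N(0,I)$ has mass in $[1-\beta,1]$. Each draw is marked with probability at least $(1-\beta)/2\ge0.47$, and Hoeffding's inequality gives (i).

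Given the marks, the draws are independent, and each marked draw has the law $\nu$ obtained by normalizing $\mu$. Independent inputs with law $\nu$ would therefore leave the joint law of the draws unchanged. Both $\nu$ and $\mathcal N(v,I)$ are at least $\mu$, so their distance is at most $\beta$. This gives (ii). ■

**Theorem 3** *Suppose that Assumption 1 holds. For every $\eta\in(0,1)$ there are $K$ and $a>0$ with the following property. Let $d=4c^{K+1}$, and let $M=M(c)$ be computable in polynomial time and satisfy Eq. (1). Then no efficient algorithm learns $(c,d,1,M)$, for all large $c$, from at most $aM^2/\ln^2c$ examples.*

**Proof:** Take $K$ from Assumption 1, and set

$$\lambda=\frac M{\sqrt c},\qquad \gamma=\frac{2R}{\lambda},\qquad \Delta=\frac1{32\gamma^2\ln d}=\Theta\!\left(\frac{M^2}{c\ln^2c}\right).$$

By Eq. (1), $c^{-1/2}\le\gamma=o(1)$, $\Delta=\Omega(\ln^2c)$ and $c\Delta\le N$.

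*The data set.* Given an instance, keep the first $c$ left vertices, which will be the classes. Among the first $\lfloor c\Delta\rfloor$ right vertices, let $J$ be the set of those adjacent to exactly two classes. Each qualifies independently with probability tending to $1/(2e)>1/6$. Let $J_s\subseteq J$ be the neighbors of class $s$. By Chernoff's bound, with probability $1-o(1)$,

$$|J|\ge c\Delta/6\qquad\text{and}\qquad |J_s|\le2\Delta\ \text{ for all } s .$$

We assume this from now on.

For each $j\in J$, choose the label $y_j$ independently and uniformly from its two neighbors. For $s\in[c]$ and $u\in[D]$, define $v_s,Z_{s,u}\in\Re^{J_s}$ by

$$v_s(j)=\gamma\,\mathbf 1[y_j=s],\qquad Z_{s,u}(j)=\Phi^{-1}\!\left(\frac{\pi_{s,j}(u)-\xi_{s,u,j}}m\right)+v_s(j),$$

where the $\xi_{s,u,j}$ are independent and uniform on $(0,1)$. Note that $\|v_s\|_2^2\le2\Delta\gamma^2=1/(16\ln d)$.

Apply Lemma 2 to $Z_{s,1},\dots,Z_{s,D}$, independently for each class, and call the outputs $Y_{s,1},\dots,Y_{s,4D}$. Here $\beta\le d^{-2}$. The input $x_j$ has $d=4cD$ coordinates,

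$$x_j(s,i)=\begin{cases}\mathrm{clip}\big(Y_{s,i}(j)/R\big)& j\in J_s,\\ -1&\text{otherwise.}\end{cases}$$

Let $P$ be the uniform distribution on the examples $(x_j,y_j)$, $j\in J$.

*Planted instances.* Since $|J|\le c^{2-\eta}$, with probability $1-o(1)$ we have $c<\psi_j\le m-c$ for all $j\in J$. Also with probability $1-o(1)$, each vector $Z_{s,t_s}$ appears as some output $Y_{s,i_s}$. Put $\omega_s=\lambda e_{(s,i_s)}$, so that $\|\omega\|_{1,2}=M$.

Fix $j$ with neighbors $s,s'$. The arguments of $\Phi^{-1}$ in $Z_{s,t_s}(j)$ and $Z_{s',t_{s'}}(j)$ lie in $[c^{-2},1-c^{-2}]$ and differ by at most $c^{-3}$. On this interval $|\Phi^{-1}|\le R/2$ and $(\Phi^{-1})'\le2c^2$, because $\Phi(-z)\le\min\{e^{-z^2/2},2\varphi(z)\}$ for $z\ge0$.

Thus neither of these two features is clipped. The class $y_j$ beats the other neighbor by at least $\lambda(\gamma-2/c)/R=2-o(1)$. It beats every remaining class by at least $\lambda/2$. So $P$ is $(1,M)$-separable.

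*Random instances.* Given the graph and the labels, the $Z_{s,u}$ are independent with laws $\mathcal N(v_s,I)$. By Lemma 2, the array $Y$ is within distance $cD/d^2=o(1)$ of an array of independent standard Gaussians, whatever the labels are. At a cost of $o(1)$ in probability, we may therefore treat the inputs as independent of the labels, given the graph.

*The test.* Suppose that a learner as in the statement exists. For small $a$ it uses at most $|J|/10$ examples. Run it $\lceil\ln c\rceil$ times on independent samples from $P$, enforcing its time bound. Answer "planted" if some run returns a classifier with error at most $1/4$ on $P$.

On planted instances this answer is given with probability $1-o(1)$. On random instances, each run leaves at least $0.9|J|$ labels unseen. Given the inputs and everything the learner saw, these labels are independent, and each is predicted wrongly with probability at least $1/2$. By Hoeffding's inequality, the run reaches error $1/4$ with probability $e^{-\Omega(|J|)}$. The test thus contradicts Assumption 1.

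Finite precision causes no difficulty. Rounding the inputs to multiples of $c^{-2}$ changes each score by $o(1)$, which the margin $2-o(1)$ absorbs. The rounded data set can be sampled within total variation distance $o(1)$ using $O(\ln c)$ bits per number. ■

For $M^2=c^{\mu}$ with $\mu>1$, this determines the exponent. Under Assumption 1, the best exponent of $c$ that efficient learners can achieve for all polynomial $d$ is $\min\{\mu,2\}$. Without a time limit, exponent 1 is achievable.

### 3.2 Lower bound for statistical queries

**Definition 3** *[Feldman et al., 2017] A query is a function $\phi(x,y)\in[0,1]$. If its mean is $p$, the oracle $\mathrm{VSTAT}(n)$ may return any value within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$. A statistical query learner accesses the distribution only through this oracle, and must succeed for all valid answers.*

The tolerance is the sampling error of $n$ examples, and computation between queries is free. Each coordinate of a bounded loss gradient is a query after rescaling. The model therefore includes the forward-backward algorithm used by Vatashsky and Crammer, with any regularizer, when the oracle supplies its gradients.

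We now construct the hard distributions. Assume Eq. (1), and set

$$r=\lceil4/\eta\rceil,\quad b=49r+1,\quad D=\lceil c\ln c\rceil,\quad \gamma^2=\frac{1024\,bc\ln c}{M^2},\quad \rho=1-\frac{\gamma^2}{48\ln c}.$$

Then $\gamma^{-2}=\Omega(\ln^3c)$. Split the classes into two groups whose sizes differ by at most one. A secret $t\in[D]^{c\times b}$ gives class $s$ the unit vector

$$u_s=b^{-1/2}\sum_{i=1}^be_{(i,t_{s,i})}\in\Re^{bD}.$$

A raw example is $z=(s,s',\sigma,g,g')$. The classes $s$ and $s'$ are uniform in the first and second group, and $\sigma$ is a uniform sign, all independently. We consider two laws for $g,g'\in\Re^{bD}$.

- Under $Q$ they are independent standard Gaussian vectors.
- Under $P_t$ the pair $(A,B)=(u_s^\top g,\,u_{s'}^\top g')$ is Gaussian with means $(\sigma\gamma,0)$, unit variances and correlation $\rho$. The components orthogonal to $u_s$ and $u_{s'}$ are independent of $(A,B)$ and distributed as under $Q$.

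The label is $y=s$ if $\sigma=1$, and $y=s'$ otherwise. The input is

$$x=\big(\mathrm{clip}(g/R),\ \mathrm{clip}(g'/R),\ e_s+e_{s'}\big),\qquad d=2bD+c .$$

**Lemma 4** *Each $P_t$ is within total variation distance $O(c^{-3})$ of a distribution $P_t'$ under which $(x,y)$ is $(b+1,M)$-separable.*

**Proof:** Let $P'_t$ be $P_t$ conditioned on two events. The first is $|A-B-\sigma\gamma|\le\gamma/2$, which fails with probability at most $2\exp(-\gamma^2/(16(1-\rho)))=2c^{-3}$. The second is that none of the $2b$ coordinates entering $A$ and $B$ is clipped. Each has variance 1 and mean $o(1)$, so this fails with probability $O(c^{-3})$.

Let $\lambda=2R/(\gamma\sqrt b)$. Give each class weight $\lambda$ on its $b$ coordinates, in the part of $x$ belonging to its group, and weight $2b\lambda+1$ on its own indicator. Classes $s$ and $s'$ score at least $b\lambda+1$, while all others score at most $b\lambda$. The class $y$ beats its opponent by $2\sigma(A-B)/\gamma\ge1$. Each column has $\ell_1$ norm $3b\lambda+1\le4b\lambda=M/\sqrt c$. ■

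**Lemma 5** *Fix $s,s'$, and let $\Lambda_t$ be the density of $(\sigma,g,g')$ under $P_t$ relative to $Q$. For two secrets $t,\tilde t$, put $\theta_s=u_s^\top\tilde u_s$. Then*

$$\kappa:=\mathbb E_Q[\Lambda_t\Lambda_{\tilde t}]=\frac1{1-\rho^2\theta_s\theta_{s'}}\exp\left(\frac{\gamma^2\theta_s}{1-\rho^2\theta_s\theta_{s'}}\right).$$

**Proof:** Fix $\sigma$. The density is a function of $(A,B)$, and it is square integrable because $0\le\rho<1$. Its coefficients in the orthonormal Hermite polynomials $h_i$ can be read from

$$\mathbb E_{P_t}\,e^{\alpha A+\beta B-\alpha^2/2-\beta^2/2}=e^{\sigma\gamma\alpha+\rho\alpha\beta}.$$

Only the products $h_{i+j}(A)h_j(B)$ with $i,j\ge0$ occur, with squared coefficients $\frac{\gamma^{2i}}{i!}\binom{i+j}j\rho^{2j}$. Since $\mathbb E_Q[h_i(u_s^\top g)h_j(\tilde u_s^\top g)]=\mathbf 1[i=j]\,\theta_s^i$,

$$\kappa=\sum_{i\ge0}\frac{(\gamma^2\theta_s)^i}{i!}\sum_{j\ge0}\binom{i+j}j(\rho^2\theta_s\theta_{s'})^j .$$

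The inner sum equals $(1-\rho^2\theta_s\theta_{s'})^{-i-1}$, which gives the formula. ■

Each $\theta_s$ lies in $\{0,1/b,\dots,1\}$. Hence $\kappa\ge1$, and for large $c$,

$$\kappa\le\begin{cases}1&\text{if }\theta_s=\theta_{s'}=0,\\ e^{\gamma^2}&\text{if }\theta_s\theta_{s'}=0,\\ be^{b\gamma^2}\le2b&\text{if }\theta_s\theta_{s'}<1,\\ c^{48}/(1-\rho)\le c^{49}&\text{always.}\end{cases} \tag{2}$$

Now draw $T=\lfloor c/\gamma^2\rfloor=\Theta(M^2/\ln c)$ raw examples. Their pairs $(s,s')$ form the edge list of a multigraph $G$ on $[c]$, whose law is the same under $Q$ and every $P_t$. Let $Q^G$ be the law of the sample under $Q$ given $G$. Let $P^G$ be the corresponding law under $P_t$, averaged over a uniform secret. A function has *degree at most $\ell$* if it is a sum of functions in $L^2(Q^G)$, each depending on at most $\ell$ examples.

**Lemma 6** *There is a set of typical multigraphs, of probability $1-o(1)$, such that uniformly over typical $G$ and functions $f$ of degree at most $2c^{\eta/5}$,*

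$$|\mathbb E_{P^G}f-\mathbb E_{Q^G}f|\le o(1)\sqrt{\mathrm{Var}_{Q^G}f}.$$

**Proof:** Call $G$ typical if its maximum degree is at most $3/\gamma^2$, and every set of $w\le c^{\eta/4}$ vertices spans at most $rw$ edges. Expected degrees are $(2+o(1))/\gamma^2$, so the first condition holds with probability $1-o(1)$ by Chernoff's bound. Since $T\le c^{2-\eta}$, the second fails with probability at most

$$\sum_{1\le w\le c^{\eta/4}}c^w\left(\frac{2Tw^2}{c^2}\right)^{rw}\le\sum_{w\ge1}\left(2^rc^{1-\eta r/2}\right)^w=o(1).$$

Fix a typical $G$ and let $\ell=\lfloor2c^{\eta/5}\rfloor$. Write $\Lambda_{t,e}$ and $\kappa_e$ for the quantities of Lemma 5 on example $e$. The density of $P^G$ relative to $Q^G$ is

$$\mathbb E_t\prod_{e}\Lambda_{t,e}=\sum_{F\subseteq[T]}\mathbb E_t\prod_{e\in F}(\Lambda_{t,e}-1).$$

The summands are mutually orthogonal, and those with $|F|>\ell$ are orthogonal to $f$. The empty set contributes 1. By the Cauchy–Schwarz inequality it suffices to prove

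$$\mathbb E_{t,\tilde t}\sum_{|F|\le\ell}\ \prod_{e\in F}(\kappa_e-1)\le1+o(1) \tag{3}$$

for independent uniform secrets $t,\tilde t$.

Let $U=\{s:\theta_s>0\}$ and $W=\{s:\theta_s=1\}$. The $\theta_s$ are independent, with $\Pr[s\in U]\le b/D$ and $\Pr[s\in W]=D^{-b}$.

Suppose first that $|U|\le c^{\eta/4}$. All terms are non-negative, so by Eq. (2) and typicality the sum in Eq. (3) is at most

$$\prod_e\kappa_e\le e^{3|U|}(2b)^{r|U|}c^{49r|W|}.$$

With $C=e^3(2b)^r$, the expectation of the right side is at most

$$\left(1+\frac{Cb}D+\frac{Cc^{49r}}{D^b}\right)^c\le\exp\left(\frac{C(b+1)c}D\right)=1+o(1).$$

The remaining event $|U|>c^{\eta/4}$ has probability at most $(cb/D)^{c^{\eta/4}}\le2^{-c^{\eta/4}}$. On it, the sum is at most $\sum_{i\le\ell}(Tc^{49})^i\le c^{52\ell}$. Its contribution is $o(1)$, which proves Eq. (3). ■

These lemmas yield the unconditional bound.

**Theorem 7** *For every $\eta\in(0,1)$ there are $k\le250/\eta$ and $a>0$ such that the following holds for all large $c$, with some $d=O(c\ln c)$. Let $M$ satisfy Eq. (1), and let $1\le\ell\le c^{\eta/5}$ be an integer. No algorithm learns $(c,d,k,M)$ using at most $2^\ell$ queries to $\mathrm{VSTAT}(n)$ if*

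$$n\le\frac{aM^2}{\ell\ln c}.$$

*In particular, learning with polynomially many queries requires $n=\Omega(M^2/\ln^2c)$.*

**Proof:** Take $k=b+1$ and the distributions $P'_t$ of Lemma 4. Decreasing $n$ only weakens the oracle, so we may take $n=\epsilon^2T/\ell$, with a small constant $\epsilon$ chosen below.

Fix a query $\phi$ and let $q=\mathbb E_Q\phi$. Say that $\phi$ *exposes* $t$ if $q$ is not a valid answer for $P_t'$. We bound the fraction $\zeta$ of exposed secrets. Replacing $\phi$ by $1-\phi$ if needed, assume $q\le1/2$. Put $\tau=\max\{1/n,\sqrt{q/n}\}$.

Let $t$ be exposed, and write $p'=\mathbb E_{P'_t}\phi$ and $\delta'=|p'-q|$. Then $\delta'>1/n$, and

$$\delta'^2>\frac{p'(1-p')}n\ge\frac{q/2-\delta'}n\ge\frac q{2n}-\delta'^2 .$$

Hence $\delta'\ge\tau/2$. Since $n\le c^2$, Lemma 4 gives $\delta:=|\mathbb E_{P_t}\phi-q|\ge\tau/3$.

Consider $X=\sum_{i=1}^T(\phi(x_i,y_i)-q)$. Under $P_t$ its mean has absolute value $T\delta$, and its variance is at most $T(q+\delta)\le12nT\delta^2$. By Chebyshev's inequality, $|X|\ge T\tau/6$ except with probability $48n/T\le1/4$. So with probability at least $1/2$, this inequality holds and $G$ is typical.

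The function $X^{2\ell}$ is non-negative and has degree at most $2\ell$. Applying Lemma 6, and then Jensen's inequality over $G$, gives

$$\frac\zeta2\left(\frac{T\tau}6\right)^{2\ell}\le\mathbb E_G\left[\mathbf 1[G\text{ typical}]\ \mathbb E_{P^G}X^{2\ell}\right]\le2\left(\mathbb E_QX^{4\ell}\right)^{1/2}.$$

By the moment form of Bernstein's inequality, there is an absolute constant $C_0\ge1$ with

$$\left(\mathbb E_QX^{4\ell}\right)^{1/(4\ell)}\le C_0\left(\sqrt{\ell Tq}+\ell\right)\le2C_0\epsilon T\tau .$$

Choosing $\epsilon=1/(120C_0)$ gives $\zeta\le4\cdot100^{-\ell}$.

Let the oracle answer $\mathbb E_Q\phi$ whenever this is valid. Fix the learner's coins, and consider the run in which every answer is $\mathbb E_Q\phi$. It produces at most $2^\ell$ queries and a classifier $h$, none of which depends on $t$. Add the query $\mathbf 1[h(x)\ne y]$. Its mean under $Q$ is at least $1/2$, since $\sigma$ is independent of $x$.

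The fraction of secrets exposed by any of these queries is at most $4(2^\ell+1)100^{-\ell}\le0.12$. For every other secret, the learner follows this run and outputs $h$, whose error is at least $1/2-o(1)$. Averaging over the coins, there is a secret on which the learner succeeds with probability at most $0.12$. ■

## 4 Evidence for the Hardness Assumption

We show that Assumption 1 holds against low degree tests, which are a standard model of local and spectral algorithms [Hopkins, 2018].

**Theorem 8** *Let $K\ge128/\eta$. With probability $1-o(1)$ over the graph of Definition 2, every sum $f$ of functions that each depend on at most $c^{\eta/8}$ tables satisfies*

$$|\mathbb E_{\rm planted}f-\mathbb E_{\rm random}f|\le o(1)\sqrt{\mathrm{Var}_{\rm random}f}.$$

**Proof:** Identify $[m]$ with $\mathbb Z_m$, and expand $f$ in characters of the table entries. It suffices to show that the squared planted means of the non-trivial characters involving at most $c^{\eta/8}$ tables sum to $o(1)$.

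Consider a character involving exactly the tables of an edge set $F$ that touches $l$ left vertices. Its planted mean vanishes unless two conditions hold. At each left vertex, all its entries must have the same argument $u\in[D]$. At each right vertex, its frequencies must sum to zero, so every right vertex of $F$ has degree at least two in $F$. When both hold, the mean is $D^{-l}$. There are at most $D^lm^{|F|}$ such characters, so $F$ contributes at most $m^{|F|}D^{-l}$.

The expected number of such sets with $i\le c^{\eta/8}$ edges, $l$ left vertices and a given number of right vertices is at most

$$N^{l+i/2}(i^2/c)^i\le c^{2l-\eta i/4}.$$

For $l\le\eta i/16$ this is at most $c^{-\eta i/8}$, and $\sum_{i\ge1} i^2c^{-\eta i/8}=o(1)$. So with probability $1-o(1)$, every contributing set has $l>\eta|F|/16$. Since $N^2m\le c^7$, the total is then at most

$$\sum_{i\ge1}\left(N^2mD^{-\eta/16}\right)^i\le\sum_{i\ge1}c^{-i}=o(1).\qquad■$$

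## 5 Conclusions and Future Work

Relaxing individual sparsity to the $\ell_{1,2}$ norm changes the sample size guarantee from $\tilde O(c)$ to $\tilde O(M^2)$. In the range of Eq. (1), this cost is unavoidable up to logarithmic factors for learners making polynomially many statistical queries. Under Assumption 1 it is unavoidable for all polynomial time learners. The range cannot be extended much further, because the all-pairs method needs only $\tilde O(c^2)$ examples.

A factor of $\ln^4c$ remains between the bounds. As $\eta\to0$, our results need either the degree of the polynomial $d$ or the sparsity to grow. It would also be useful to derive Theorem 3 from a more established assumption, such as the hardness of planted clique.
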